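\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\ex}{\mathrm{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\df}{def}

\title{The Adaptive Query Complexity of Learning a RUM from $k$-Slates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many slates of size $k$ must be queried to learn a Random Utility Model (RUM) to within $\ell_1$-error $\eps$ on every slate of that size. Chierichetti et al.\ (2023) proved that a non-adaptive algorithm needs a constant fraction of the $\binom nk$ slates, and asked about adaptive algorithms. We show that the answer has two thresholds. For fixed $k$, a constant fraction of the slates is needed if and only if $\eps=O(1/(k\log k))$. For growing $k$ and any $n\ge 2k$, the model can be learned with $\binom nk^{o(1)}$ queries if and only if $\eps k\to\infty$. At constant error, $n^{O(\sqrt k)}$ queries suffice. Our lower bounds hold even when queries return exact probabilities, and come from a RUM that is exactly uniform on all $k$-slates but one. Our algorithms extrapolate from the neighborhoods of a few slates and certify their own error.
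\end{abstract}

\section{INTRODUCTION}

A \emph{Random Utility Model}, or \emph{RUM}, describes a population of users by a distribution over rankings of $n$ items. Offered a set of items, called a \emph{slate}, a random user picks the one they rank highest. Many interfaces show a fixed number $k$ of items. An experimenter working with such an interface may decide which items to show, but not how many. How many different slates must be tried before the behavior of users on all $\binom nk$ of them can be predicted?

\citet{cgkpt23} gave an algorithm that fits a RUM to the winner distributions of all the $k$-slates. They also proved that an algorithm that fixes its queries in advance, and must be accurate on every $k$-slate, has to see a constant fraction of them. They left open whether this remains true for adaptive algorithms.

Their hard instance is a single ranking. The winner among its last $k$ items is visible on one slate only, but an adaptive algorithm finds that slate in $O(n)$ queries by repeatedly discarding winners. An adaptive lower bound must therefore hide a set of items at the bottom of many rankings without making these items look weak. An adaptive algorithm has its own difficulty. To examine a few items it must fill up the slate with others, and it learns little from the users who prefer the filler.

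\paragraph{Our Contributions.}
Let $N=\binom nk$. Let $Q(n,k,\eps)$ be the number of adaptive queries to $k$-slates, each returning an exact winner distribution, needed to learn an arbitrary RUM to within $\ell_1$-error $\eps$ on every $k$-slate.

\emph{(i) We determine, up to a constant factor, the error at which the non-adaptive lower bound extends to adaptive algorithms.} There are absolute constants $c,C>0$ such that, for all $n>k\ge3$,
\[
Q(n,k,\eps)\ge \frac N3 \ \text{ if } \eps\le \frac{c}{k\log k},
\qquad
Q(n,k,\eps)\le \frac{4^k k}{n}\,N \ \text{ if } \eps\ge \frac{C}{k\log k}
\]
(Theorems~\ref{thm:lb-all} and~\ref{thm:ub-top}). With $k=n/2$, the first bound says that inverse-polynomial accuracy requires $\Omega(2^n/\sqrt n)$ exact queries.

\emph{(ii) We determine when adaptivity gives a superpolynomial saving.} For $k\to\infty$ and any $n\ge 2k$,
\[
Q(n,k,\eps)\le N^{o(1)} \quad\text{if and only if}\quad \eps k\to\infty
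\]
(Corollary~\ref{cor:threshold}). Quantitatively, for $k\ge100$, $\eps\le1/300$, and $n\ge k^3$, Theorems~\ref{thm:lb-window} and~\ref{thm:ub} give
\[
n^{\Omega(\min\{k,\,1/\eps\})}\ \le\ Q(n,k,\eps)\ \le\ n^{O\left(\sqrt{k/\eps}\;+\;k^{2/3}\log^{1/3}(1/\eps)\right)}.
\]

\emph{(iii) For every constant error, $n^{O(\sqrt k)}$ queries suffice} (Theorem~\ref{thm:ub-const}). In this regime non-adaptive algorithms need $\Omega(N)$ queries.

The lower bounds rest on a simple construction. A small group of users ranks a hidden slate last. Each remaining user ranks one hidden item first, and gives a second hidden item a utility drawn from a quadrature rule. The quadrature makes the two groups cancel exactly on every other slate. For instance, with $k=10$ and any $n>10$, there is a RUM in which each item wins exactly $10\%$ of the time on every slate but one. On that slate, one item wins more than $12\%$ of the time.

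The algorithms move from a queried slate to a target slate by swapping items at random. The winner distribution along the way is a polynomial in the swap probability, and its low-order coefficients are observable. A smoothed Borel sum of these coefficients accounts for some of the users and misses the others. Since the estimate errs essentially only from below, its total mass reveals its error.

\paragraph{Previous Work.}
The closest work is \citet{cgkpt23}. We use the query model and the error measure of their lower bound, and we keep their idea of placing a slate at the bottom of a ranking. We know of no earlier $o(N)$ upper bound for general RUMs in this model, and of no adaptive lower bound in it whose exponent grows with $k$.

More is known when the slate size may vary. \citet{ckt18} showed that exact reconstruction takes exponentially many queries. \citet{cgkpt24} showed that slates of size $\Theta(\sqrt n)$ are necessary and sufficient for constant accuracy, a phenomenon related to approximate inclusion--exclusion \citep{ln90,kls96}. Applied inside each $k$-slate, approximate inclusion--exclusion learns all $k$-slates from the $n^{O(\sqrt{k\log(k/\eps)})}$ smallest slates. Our lower bound thus shows that fixing the slate size raises the exponent from $O(\sqrt{k\log k})$ to $k$ at error $c/(k\log k)$.

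Restricted models are far easier to learn. A multinomial logit takes $O(n\log n)$ sampled choices at constant error \citep{mnl26}. \citet{kmu17} learn a choice rule based on a single ordering from $O(n\log n)$ sets of size exactly $k$, by padding comparisons with items that never win. In a general RUM such items need not exist.

Our analytic tools are classical: Borel summation \citep{hardy49}, Gauss quadrature and Legendre polynomials \citep{szego75}, and a restricted-range inequality of the kind studied by \citet{ms85}. The sampling step in Theorem~\ref{thm:ub-const} uses a symmetry argument familiar from stable committee selection \citep{jmw20}.

\paragraph{Organization.}
Section~\ref{sec:prelim} defines the problem and proves two elementary lemmas. Section~\ref{sec:extra} develops the extrapolation step, and Section~\ref{sec:alg} gives the learning algorithms. Section~\ref{sec:lb} proves the lower bounds, and can be read right after the definitions.

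\section{PRELIMINARIES}\label{sec:prelim}

Throughout, $n>k\ge2$ and $N=\binom nk$. A \emph{slate} is a subset of $[n]$ with exactly $k$ items, and the \emph{distance} between slates $S$ and $P$ is $|S\setminus P|$. For $1\le d\le k$, at most $(en/d)^{2d}$ slates lie within distance $d$ of a given one. For a permutation $\pi$ of $[n]$ and a non-empty set $A\subseteq[n]$, we write $\pi(A)$ for the highest-ranked item of $A$. We write $\ev_i$ for the unit vector of item $i$, $v|_S$ for the restriction of a vector $v$ to the coordinates in $S$, and $H_\ell=\sum_{r\le\ell}1/r$.

\begin{definition}[RUM]
A \emph{RUM} $R$ is a distribution over the permutations of $[n]$. Its \emph{winner distribution} on a slate $S$ is $R_S=\ex_{\pi\sim R}[\ev_{\pi(S)}]$.
\end{definition}

\begin{problem}[Learning from $k$-slates]
An algorithm adaptively queries slates $T$ and receives $R_T$. For every RUM $R$, with probability at least $2/3$, it must output vectors $\hat R_S$ such that $|\hat R_S-R_S|_1\le\eps$ for all slates $S$. We denote by $Q(n,k,\eps)$ the smallest worst-case number of queries of such an algorithm.
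\end{problem}

All our estimates will have the following form.

\begin{definition}[Underestimate]
A vector $v\in\mathbb R^S$ is an \emph{$\eta$-underestimate} of $R_S$ with \emph{weight} $w$ if $w$ maps permutations to $[0,1]$ and
$\big|v-\ex_{\pi\sim R}[w(\pi)\,\ev_{\pi(S)}]\big|_1\le\eta$.
Its \emph{deficit} is $\df(v)=1-\sum_{i\in S}v(i)$.
\end{definition}

An algorithm cannot see which users have small weight, but it can compute the deficit.

\begin{lemma}\label{lem:cert}
If $v$ is an $\eta$-underestimate of $R_S$ with weight $w$, then $|v-R_S|_1\le\df(v)+2\eta$ and $\df(v)\le\ex[1-w]+\eta$.
\end{lemma}
\begin{proof}
The vector $R_S-\ex[w(\pi)\ev_{\pi(S)}]$ is non-negative and has total mass $\lambda=\ex[1-w]$. Hence $|v-R_S|_1\le\lambda+\eta$ and $|\df(v)-\lambda|\le\eta$.
\end{proof}

Given a slate $P$ and a non-empty set $A$, let $\beta_A(\pi)$ be the number of items of $P$ that $\pi$ ranks strictly above $\pi(A)$. Note that $\beta_S\le\beta_A$ whenever $S\supseteq A$.

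\begin{lemma}\label{lem:anchor}
Fix a RUM $R$, a slate $P$, and an integer $1\le m\le k$.
(i) For each $x\ge0$, some $A\in\binom Pm$ satisfies $\Pr_{\pi\sim R}[\beta_A\ge x]\le e^{-mx/k}$.
(ii) If $m\ge k/3$, some $A\in\binom Pm$ satisfies $\ex_{\pi\sim R}[(\beta_A+1)^2]\le15$.
\end{lemma}
\begin{proof}
Fix $\pi$ and choose $A$ uniformly. For an integer $x\ge0$, the event $\beta_A\ge x$ requires $A$ to miss the top $x$ items of $P$, so it has probability at most $(1-m/k)^x$. If $m\ge k/3$, this gives $\ex_A[(\beta_A+1)^2]\le\sum_{x\ge0}(2x+1)(2/3)^x=15$. Both claims follow by averaging over $\pi$ and fixing the best $A$.
\end{proof}

\section{EXTRAPOLATING FROM A NEIGHBORHOOD}\label{sec:extra}

In this section we show that the slates near a slate $P$ yield an underestimate for every slate $S$, however far $S$ is from $P$. The users who are missed are those who prefer many items of $P$ to all of $S$.

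\begin{theorem}\label{thm:extra}
Let $d\le k$ be a positive integer such that $D:=d^2/(30k)\ge36$. Given the winner distributions of the slates within distance $d$ of $P$, one can compute, for every slate $S$, an $(8/D)$-underestimate of $R_S$. Its weight satisfies $w(\pi)\ge1-4/D$ whenever $\beta_S(\pi)<D/3$.
\end{theorem}
\begin{proof}
Match the items of $S\setminus P$ arbitrarily with those of $P\setminus S$, forming $h\le k$ pairs. For a set $W$ of pairs, let $P_W$ be the slate obtained from $P$ by \emph{swapping} each pair of $W$, that is, by replacing its item of $P$ with its item of $S$. Define the vector-valued polynomial
\[
G(t)=\sum_W t^{|W|}(1-t)^{h-|W|}\,R_{P_W}|_S .
\]
Then $G(1)=R_S$, and the coefficient of $t^l$ involves only slates within distance $l$ of $P$.

Let $X=D+U_1+U_2+U_3$, where the $U_r$ are independent and uniform on $[0,D/3]$. Given $X$, let $Z$ be a Poisson variable with mean $X$. Put $\psi_l=\Pr[Z\ge l]$, and define linear functionals on polynomials by
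\[
\Lambda(t^l)=\psi_l,\qquad \Lambda_d(t^l)=\psi_l\cdot\mathbf 1[l\le d].
\]
Our estimate is $v=\Lambda_d(G)$, which can be computed from the given data. Since $v$ is linear in $R$, it suffices to analyze it when $R$ is a single permutation $\pi$.

\emph{The coordinates of $G$.}
For $t\in[0,1]$, the coordinate $G_i(t)$ is the probability that $i$ wins when each pair is swapped independently with probability $t$. It is zero if an item of $S\cap P$ ranks above $i$, or if both items of some pair do. Otherwise,
\[
G_i(t)=(1-t)^{a}\,t^{b},\qquad a+b\le k,
\]
where $a$ pairs must stay unswapped and $b$ pairs must be swapped. Here $a$ equals the number of items of $S$ ranked above $i$. In particular, different non-zero coordinates have different values of $a$. The coordinate of $i=\pi(S)$ is non-zero, and it has $a=0$ and $b\le1+\beta_S(\pi)$, where the $1$ accounts for the pair that may contain $i$.

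Define $w(\pi)=\psi_b=\Lambda(G_{\pi(S)})$ for this last value of $b$. If $\beta_S(\pi)<D/3$, then $b\le D/2$. Since $Z$ stochastically dominates a Poisson variable of mean $D$, Chebyshev's inequality gives $1-w(\pi)\le4/D$.

\emph{The items that lose in $S$.}
Let $\phi(\omega)=\ex[e^{\im\omega X}]$, so that $|\phi(\omega)|\le\min\{1,(6/(D|\omega|))^3\}$. Put $z=1/(1+\im\omega)$. Fourier inversion for the density of $X$ gives
\[
\Lambda\big((1-t)t^l\big)=\ex\Big[\frac{e^{-X}X^l}{l!}\Big]
=\frac1{2\pi}\int_{\mathbb R}\phi(\omega)\int_0^\infty\frac{x^le^{-(1+\im\omega)x}}{l!}\,dx\,d\omega
=\frac1{2\pi}\int_{\mathbb R}\phi(\omega)\,z^{l+1}\,d\omega .
\]
By linearity, for every $a\ge1$,
\[
\Lambda\big((1-t)^at^b\big)=\frac1{2\pi}\int_{\mathbb R}\phi(\omega)\,(1-z)^{a-1}z^{b+1}\,d\omega .
\]
We have $|z|\le1$ and $|1-z|^2=1-|z|^2$. Therefore
\[
\sum_{a\ge1}|z|\,|1-z|^{a-1}=\frac{1+|1-z|}{|z|}\le2(1+|\omega|).
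\]
As each value of $a$ occurs at most once,
\begin{equation}\label{eq:losers}
\sum_{i\ne\pi(S)}|\Lambda(G_i)|\le\frac1\pi\int_{\mathbb R}(1+|\omega|)\,|\phi(\omega)|\,d\omega
\le\frac1\pi\Big(\frac{18}D+\frac{108}{D^2}\Big)\le\frac7D .
\end{equation}

\emph{Truncation.}
The coefficient of $t^l$ in $(1-t)^at^b$ has absolute value $\binom a{l-b}\le\binom kl$. Since $X\le2D$, we also have $\psi_l\le\ex\binom Zl\le(2D)^l/l!$. Thus, for each $i\in S$,
\[
|\Lambda(G_i)-\Lambda_d(G_i)|\le\sum_{l>d}\Big(\frac{2e^2kD}{l^2}\Big)^l\le\sum_{l>d}2^{-l}=2^{-d}.
\]
The sum of these errors over $i$ is at most $k2^{-d}\le1/D$, because $kD=d^2/30\le2^d$. Together with~\eqref{eq:losers}, this gives $|v-w(\pi)\ev_{\pi(S)}|_1\le8/D$.
\end{proof}

We say that an algorithm \emph{resolves} a slate $S$ to within $\xi$ when it records an estimate of $R_S$ that is guaranteed to have $\ell_1$-error at most $\xi$.

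\begin{lemma}\label{lem:round}
Let $0<\xi\le1$, and let $m,d\in[k]$ satisfy
\[
\frac{d^2}{30k}\ \ge\ \max\Big\{\frac{48}\xi,\ \frac{3k}m\ln\frac4\xi\Big\}.
\]
For any slate $P$, after querying the slates within distance $d$ of $P$, one can find a set $A\in\binom Pm$ and resolve to within $\xi$ all the slates that contain $A$.
\end{lemma}
\begin{proof}
For each slate $S$, compute the vector $v$ of Theorem~\ref{thm:extra}, and accept it if $\df(v)\le\xi/2$. By Lemma~\ref{lem:cert}, an accepted vector has error at most $\xi/2+16/D\le\xi$.

By Lemma~\ref{lem:anchor}(i), some $A\in\binom Pm$ has $\Pr[\beta_A\ge D/3]\le\xi/4$. For every $S\supseteq A$, Lemma~\ref{lem:cert} then gives $\df(v)\le\xi/4+4/D+8/D\le\xi/2$. So there is a set $A\in\binom Pm$ such that every slate containing it is accepted. Such a set can be found by inspection, without further queries.
\end{proof}

\section{LEARNING RUMS FROM FEW $k$-SLATES}\label{sec:alg}

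Our first algorithm applies Lemma~\ref{lem:round} greedily.

\begin{theorem}\label{thm:ub}
Let $0<\eps\le1$ and
\[
d=\min\Big\{k,\ \Big\lceil\max\big\{38\sqrt{k/\eps},\ (90k^2\ln(4/\eps))^{1/3}\big\}\Big\rceil\Big\}.
\]
Then $Q(n,k,\eps)\le(en/d)^{3d}$, and the bound is attained by a deterministic algorithm.
\end{theorem}
\begin{proof}
If $d=k$, query every slate. Otherwise, Lemma~\ref{lem:round} applies with $\xi=\eps$ and $m=d$. The algorithm proceeds in rounds: as long as some slate $P$ is unresolved, it applies the lemma to $P$.

The set $A$ found in a round is contained in a slate that was unresolved when the round began. It therefore differs from the sets found in earlier rounds. Hence there are at most $\binom nm\le(en/d)^d$ rounds, and each makes at most $(en/d)^{2d}$ queries.
\end{proof}

For constant error we can reduce the exponent from $k^{2/3}$ to $\sqrt k$. The idea is to insert the sets $A$ into slates that do not contain them, and then to undo the insertions by inclusion--exclusion.

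\begin{theorem}\label{thm:ub-const}
For $0<\eps\le1$, we have $Q(n,k,\eps)\le n^{C_\eps\sqrt k}$, where $C_\eps=2^{O(1/\eps)}$.
\end{theorem}
\begin{proof}
Let $j=\lceil8/\eps\rceil$, $\xi=\eps2^{-j}/12$, and $m=\lfloor\xi k/j\rfloor$. If $m=0$, then $k\le2^{O(1/\eps)}$ and we query every slate. Otherwise $k/m\le2j/\xi$, so the inequality in Lemma~\ref{lem:round} holds for some $d\le2^{O(1/\eps)}\sqrt k$. If $d>k$, we again query every slate.

The algorithm maintains the set $\mathcal U$ of slates that it has not yet resolved to within $\eps$. In each round, it draws $P_1,\dots,P_j$ independently and uniformly from $\mathcal U$, and applies Lemma~\ref{lem:round} to each of them. This yields sets $A_r\subseteq P_r$, together with an estimate $\tilde R_T$ of error at most $\xi$ for every slate $T$ that contains some $A_r$. For $I\subseteq[j]$ let $A_I=\bigcup_{r\in I}A_r$, and let $A=A_{[j]}$, so that $|A|\le\xi k$.

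Fix $S\in\mathcal U$. Let $B$ be a uniformly random subset of $S\setminus A$ of size $|A\setminus S|$, and let $B_I$ consist of the $|A_I\setminus S|$ smallest elements of $B$. Then $S_I=(S\cup A_I)\setminus B_I$ is a slate containing $A_I$. The algorithm computes
\[
v=\ex_B\sum_{\varnothing\ne I\subseteq[j]}(-1)^{|I|+1}\,\tilde R_{S_I}|_S ,
\]
and resolves $S$ with the estimate $v$ if $\df(v)\le\eps/2$.

To analyze $v$, fix $\pi$, and let $V_r$ be the indicator that no item of $A_r$ ranks strictly above $\pi(S)$. If $\pi(S)\notin B$, then $\ev_{\pi(S_I)}|_S=\ev_{\pi(S)}\prod_{r\in I}V_r$. In this case,
\[
\sum_{I\ne\varnothing}(-1)^{|I|+1}\ev_{\pi(S_I)}|_S=w(\pi)\,\ev_{\pi(S)},\qquad\text{where } w(\pi)=1-\prod_{r=1}^j(1-V_r).
\]
The event $\pi(S)\in B$ has probability at most $\xi/(1-\xi)\le2\xi$, and on it the two sides differ by at most $2^j$ in $\ell_1$-norm. Using $\tilde R$ in place of $R$ adds an error of at most $2^j\xi$. Since $3\cdot2^j\xi=\eps/4$, the vector $v$ is an $(\eps/4)$-underestimate with weight $w$. By Lemma~\ref{lem:cert}, every accepted estimate has error at most $\eps$, and $S$ is resolved whenever $\ex_\pi[1-w]\le\eps/4$.

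Now let $S$ also be uniform in $\mathcal U$. If $w(\pi)=0$, then $\pi(S)$ ranks strictly below each of $\pi(P_1),\dots,\pi(P_j)$. By symmetry, this has probability at most $1/(j+1)\le\eps/8$. By Markov's inequality, $S$ is resolved with probability at least $1/2$. Thus each round at least halves $|\mathcal U|$ in expectation, and after $\lceil\log_2(3N)\rceil$ rounds $\mathcal U$ is empty with probability at least $2/3$. Each round makes at most $j(en/d)^{2d}$ queries.
\end{proof}

Theorem~\ref{thm:ub} gives no saving when $\eps$ is below $1/k$. A different estimate still saves a factor of order $n$, down to error $O(1/(k\log k))$.

\begin{theorem}\label{thm:ub-top}
If $k\ge3$ and $\eps\ge408/(k\ln(k/2))$, then $Q(n,k,\eps)\le4^k(k/n)\,N$.
\end{theorem}
\begin{proof}
Let $m=\lfloor k/2\rfloor$, $h=k-m$, $L=\lfloor h^{1/3}\rfloor$, and $\gamma=1/(hH_L)$. We have $L\le h/2$ and $(L/h)^2\le\gamma$. Since $H_L\ge(\ln h)/3$, we also have $\eps\ge68\gamma$.

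As in Theorem~\ref{thm:ub}, each round starts from an unresolved slate $P$. It queries, and thereby resolves, all slates that share at least $m+1$ items with $P$. It then treats each slate $S$ with $|S\cap P|=m$ as follows.

Choose $\ell\in[L]$ with probability $1/(\ell H_L)$. Independently, choose uniformly random orderings $x_1,\dots,x_h$ of $S\setminus P$ and $y_1,\dots,y_h$ of $P\setminus S$. For $I\subseteq[\ell]$, let $S_I$ be obtained from $S$ by replacing $x_r$ with $y_r$ for each $r\in I$. The slates $S_I$ with $I\neq\varnothing$ have all been queried. The algorithm computes
\[
v=\ex_{\ell,x,y}\sum_{\varnothing\ne I\subseteq[\ell]}(-1)^{|I|+1}R_{S_I}|_S ,
\]
and resolves $S$ with the estimate $v$ if $\df(v)\le\eps/2$.

Fix $\pi$, and let $s_0,s_1,\dots$ be the items of $S$ from best to worst. The contribution of $\pi$ to coordinate $s_a$ of $R_S-v$ is the expectation, over $\ell,x,y$, of
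\[
\delta_a=\sum_{I\subseteq[\ell]}(-1)^{|I|}\,\mathbf 1[\pi(S_I)=s_a].
\]
The sets $I$ for which $s_a$ wins form a (possibly empty) subcube of $2^{[\ell]}$. Hence $|\delta_a|\le1$, and $\delta_a=0$ unless this subcube is a single point. We distinguish three cases.

\emph{Case $a\ge2$.} If $\delta_a\ne0$, then $s_0,\dots,s_{a-1}$ are all among $x_1,\dots,x_\ell$. So $\sum_{a\ge2}\ex|\delta_a|\le\sum_{a\ge2}(L/h)^a\le2\gamma$.

\emph{Case $a=1$.} Both $s_0$ and $s_1$ are among $x_1,\dots,x_\ell$ with probability at most $(L/h)^2\le\gamma$. Outside this event, $\delta_1\ne0$ requires that $x_r=s_0$ for some $r\le\ell$, and that $y_r$ is the only one of $y_1,\dots,y_\ell$ ranked below $s_1$. Let $p_\ell$ be the probability that $y_\ell$ is the first term of $y_1,y_2,\dots$ ranked below $s_1$. By exchangeability, and since $\sum_\ell p_\ell\le1$,
\[
\ex|\delta_1|\le\gamma+\sum_{\ell=1}^L\frac1{\ell H_L}\cdot\frac\ell h\cdot p_\ell\le2\gamma .
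\]

\emph{Case $a=0$.} Here $\delta_0=1$ if, for every $r\le\ell$, either $x_r=s_0$ or $y_r$ ranks above $s_0$. Otherwise $\delta_0=0$. Let $\beta=\beta_S(\pi)$. The condition holds for $r=1$ with probability at most $(\beta+1)/h$, and for both $r=1$ and $r=2$ with probability at most $(\beta^2+2\beta)/h^2$. Separating $\ell=1$ from $\ell\ge2$,
\[
\ex[\delta_0]\le\frac{\beta+1}{hH_L}+\frac{(\beta+1)^2}{h^2}\le2\gamma(\beta+1)^2 .
\]

The first two cases show that $v$ is a $4\gamma$-underestimate with weight $w(\pi)=1-\ex[\delta_0]$. By Lemma~\ref{lem:cert}, accepted estimates have error at most $\eps/2+8\gamma\le\eps$. Let $A$ be the set of Lemma~\ref{lem:anchor}(ii). If $S\supseteq A$ was not queried, then $|S\cap P|=m$, and the third case gives $\df(v)\le30\gamma+4\gamma\le\eps/2$.

Thus each round resolves all slates that contain some $A\in\binom Pm$. As before, there are at most $\binom nm$ rounds. The number of queries is at most
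\[
\binom nm\binom k{m+1}\binom{n-m-1}{k-m-1}=N\binom km\binom k{m+1}\frac{k-m}{n-m}\le4^k\,\frac kn\,N.\qedhere
\]
\end{proof}

\paragraph{Sampled Winners.}
Theorem~\ref{thm:ub} does not need exact answers. If $48$ is replaced by $96$ in Lemma~\ref{lem:round}, its proof tolerates an additional error of $\xi/12$ in each vector $v$. Each $v$ combines at most $(ek/d)^d$ winner distributions, with coefficients of absolute value at most $\sum_{l\le d}\binom kl\le(ek/d)^d$. It is therefore enough to know each queried distribution to within $\zeta=(\xi/12)(ek/d)^{-2d}$. By a union bound over all slates, $O((k+\log N)/\zeta^2)$ sampled winners per queried slate achieve this with probability at least $2/3$. The total is $(en/d)^{O(d)}/\eps^2$ samples.

\section{ADAPTIVE LOWER BOUNDS}\label{sec:lb}

We now construct RUMs that agree exactly with the uniform RUM on most slates, and differ from it on a hidden slate. The construction needs a measure of small mass with prescribed moments.

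\begin{lemma}\label{lem:hide}
Let $M\subseteq[k-1]$, and let $\sigma$ be a non-negative measure on $(0,1]$, of total mass $0<\mu<\infty$, such that
\begin{equation}\label{eq:moments}
\int y^m\,d\sigma(y)=\frac1m\qquad\text{for all } m\in M.
\end{equation}
Let $\theta=1/(1+(k-1)\mu)$. For every slate $S$ there is a RUM $R^S$ such that
(i) $R^S_T$ is uniform whenever $|T\setminus S|\in M\cup\{k\}$, and
(ii) $R^S_S$ is at $\ell_1$-distance at least $\theta$ from uniform.

Consequently, $Q(n,k,\eps)\ge1/(3p)$ for all $\eps<\theta/2$, where $p$ is the probability that $|T\setminus S|\notin M\cup\{k\}$ for a fixed slate $T$ and a uniformly random slate $S$.
\end{lemma}
\begin{proof}
Fix an item $i^\star\in S$. We define $R^S$ by assigning random utilities to the items and sorting them. Items outside $S$ receive independent utilities, uniform on $(0,1)$. Independently, the items of $S$ are treated in one of two ways.
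\begin{itemize}
\item With probability $\theta$, they all receive distinct negative utilities, and $i^\star$ receives the largest of these.
\item With probability $1-\theta=\theta(k-1)\mu$, we choose a uniformly random ordered pair $(u,u')$ of distinct items of $S$. Item $u$ receives utility $2$, item $u'$ receives a utility $y\sim\sigma/\mu$, and the other items of $S$ receive distinct negative utilities.
\end{itemize}

Let $T$ be a slate with $m=|T\setminus S|=|S\setminus T|\in M$, and let $i\in T\cap S$. Since $m\ge1$, item $i$ can win only in the second case. It does so if $u=i$. It also does so if $u\notin T$, $u'=i$, and the $m$ items of $T\setminus S$ have utility below $y$. Hence
\[
R^S_T(i)=\frac{1-\theta}k+(1-\theta)\cdot\frac m{k(k-1)}\cdot\frac1\mu\int y^m\,d\sigma(y)=\frac{1-\theta}k+\frac\theta k=\frac1k .
\]
The items of $T\setminus S$ are exchangeable, so each of them also wins with probability $1/k$. Exchangeability settles the case $m=k$ as well. This proves (i).

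On $S$ itself, the winner is $i^\star$ in the first case and uniform in the second. The distance from uniform is therefore $2\theta(1-1/k)\ge\theta$, which proves (ii).

Finally, consider an algorithm with error $\eps<\theta/2$ that makes at most $q$ queries. Run it on the uniform distribution over permutations, and draw $S$ uniformly and independently of the run. With probability at least $2/3-qp$, its output is correct and all its queries $T$ satisfy $|T\setminus S|\in M\cup\{k\}$. On this event, the run on $R^S$ with the same random bits is identical by (i), and its output is wrong on $S$ by (ii). Hence $2/3-qp\le1/3$.
\end{proof}

The measure $dy/y$ satisfies~\eqref{eq:moments} for every $m\geq 1$, but its mass is infinite. Gauss quadrature preserves the first $k-1$ moments with only logarithmic mass. This extends the lower bound of \citet{cgkpt23} to adaptive algorithms, at an error that is optimal up to a constant factor by Theorem~\ref{thm:ub-top}.

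\begin{theorem}\label{thm:lb-all}
For all $n>k\ge2$ and $\eps\le1/(4kH_k)$, we have $Q(n,k,\eps)\ge N/3$.
\end{theorem}
\begin{proof}
Let $\mathcal L_l$ be the Legendre polynomial of degree $l$, normalized by $\mathcal L_l(1)=1$, and let $L=\lfloor k/2\rfloor$. Let $y_1,\dots,y_L\in(0,1)$ be the zeros of $\mathcal L_L(1-2y)$. By Gauss quadrature \citep{szego75}, there are weights $c_r>0$ such that $\sum_rc_r\,g(y_r)=\int_0^1g(y)\,dy$ for every polynomial $g$ of degree at most $2L-1$.

Let $\sigma$ place mass $c_r/y_r$ at $y_r$. Since $2L-1\ge k-2$, taking $g(y)=y^{m-1}$ proves~\eqref{eq:moments} for $M=[k-1]$.

To compute the mass, take $g(y)=(1-\mathcal L_L(1-2y))/y$. This is a polynomial of degree $L-1$ that equals $1/y_r$ at $y_r$. Using the standard identity $l(\mathcal L_{l-1}-\mathcal L_l)=(1-x)(\mathcal L_l'+\mathcal L_{l-1}')$, we obtain
\[
\mu=\int_{-1}^1\frac{1-\mathcal L_L(x)}{1-x}\,dx=\sum_{l=1}^L\frac1l\Big[\mathcal L_l+\mathcal L_{l-1}\Big]_{-1}^{1}=2H_L .
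\]
Thus $\theta=1/(1+2(k-1)H_L)>1/(2kH_k)$. The only slate $T$ with $|T\setminus S|\notin[k]$ is $S$ itself, so Lemma~\ref{lem:hide} applies with $p=1/N$.
\end{proof}

For $k=10$ the proof gives $\theta=1/42.1$, which is the example in the introduction. To obtain lower bounds at larger errors, we match fewer moments.

\begin{lemma}\label{lem:window}
Let $d\ge1$ and $m_0\ge32d$ be integers. There is a non-negative measure $\sigma$ on $(0,1]$, of mass at most $64d/m_0$, such that $\int y^m\,d\sigma(y)=1/m$ for $m=m_0+1,\dots,m_0+d$.
\end{lemma}
\begin{proof}
Let $\alpha=d/m_0$, $J=[1-\alpha,1]$, and $y_0=1-16\alpha\ge1/2$. We first show that every polynomial $g$ of degree less than $d$ satisfies
\begin{equation}\label{eq:range}
\int_0^{y_0}y^{m_0}|g(y)|\,dy\ \le\ \int_Jy^{m_0}|g(y)|\,dy .
\end{equation}
Write $y=1-u\alpha$ and expand $g(y)=\sum_{l<d}g_l\,\mathcal L_l(2u-1)$. By orthogonality, and since $|\mathcal L_l|\le1$ on $[-1,1]$, we have $|g_l|\le\frac{2l+1}\alpha\int_J|g|$. Moreover $|\mathcal L_l(x)|\le(2x)^l$ for $x\ge1$. Thus, for $u\ge1$,
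\[
|g(y)|\le\frac{d^2}\alpha\,(4u)^d\int_J|g| .
\]
We have $y^{m_0}\le e^{-ud}$ on $[0,1]$, and $y^{m_0}\ge e^{-2d}$ on $J$. Using $d^2\le e^d$, we see that the left side of~\eqref{eq:range} is at most the right side multiplied by
\[
\int_{16}^\infty\big(4e^3\,u\,e^{-u}\big)^d\,du\le\int_{16}^\infty e^{-u/2}\,du<1 .
\]
This proves~\eqref{eq:range}.

Regard the polynomials of degree less than $d$ as a subspace of $L^1([y_0,1],\,y^{m_0}dy)$. By~\eqref{eq:range}, the functional $g\mapsto\int_0^{y_0}y^{m_0}g(y)\,dy$ has norm at most $1$ on this subspace. By the Hahn--Banach theorem, there is a measurable $f:[y_0,1]\to[-1,1]$ such that
\[
\int_0^{y_0}y^{m_0}g(y)\,dy=\int_{y_0}^1y^{m_0}g(y)f(y)\,dy
\]
for all such $g$. Let $d\sigma=(1+f(y))\,dy/y$ on $[y_0,1]$. This measure is non-negative, and its mass is at most $4(1-y_0)=64\alpha$. Taking $g(y)=y^{m-m_0-1}$ gives $\int y^m\,d\sigma=\int_0^1y^{m-1}dy=1/m$.
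\end{proof}

\begin{theorem}\label{thm:lb-window}
Let $n\ge2k$, let $1\le d\le k/100$ be an integer, and let $\eps\le1/(300d)$. Then
\[
Q(n,k,\eps)\ \ge\ \max\Big\{\frac13\Big(\frac{dn}{ek^2}\Big)^d,\ \ \frac16\,e^{d^2/(2k)}\Big\}.
\]
\end{theorem}
\begin{proof}
Let $0\le a_0\le k/2$ be an integer, and let $m_0=k-a_0-d-1\ge0.48k$. Lemma~\ref{lem:window} gives a measure of mass at most $134d/k$ for $M=\{m_0+1,\dots,m_0+d\}\subseteq[k-1]$. In Lemma~\ref{lem:hide} we then have $\theta\ge1/(135d)>2\eps$. In terms of the overlap $a=|T\cap S|$, the parameter $p$ of that lemma is the probability that $a\notin\{0\}\cup\{a_0+1,\dots,a_0+d\}$.

For the first bound, take $a_0=0$. Then
\[
p\le\Pr[a\ge d]\le\binom kd\Big(\frac kn\Big)^d\le\Big(\frac{ek^2}{dn}\Big)^d .
\]
For the second, note that $a$ is hypergeometric with mean $k^2/n\le k/2$, and take $a_0=\max\{0,\lfloor k^2/n-d/2\rfloor\}$. Hoeffding's inequality for sampling without replacement gives
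\[
p\le\Pr\big[|a-k^2/n|\ge d/2\big]\le2e^{-d^2/(2k)} .\qedhere
\]
\end{proof}

Together, Theorems~\ref{thm:ub} and~\ref{thm:lb-window} locate the second threshold.

\begin{corollary}\label{cor:threshold}
Consider any sequence of parameters with $k\to\infty$, $n\ge2k$, and $0<\eps\le1$. Then $Q(n,k,\eps)\le N^{o(1)}$ if and only if $\eps k\to\infty$.
\end{corollary}
\begin{proof}
Since $n\ge2k$, we have $\ln N=\Theta(k\ln(n/k))$.

If $\eps k\to\infty$, then $d=o(k)$ in Theorem~\ref{thm:ub}. The logarithm of its bound is $3d\ln(n/k)+3d\ln(ek/d)=o(\ln N)$.

Otherwise, there is a constant $K\ge1$ with $\eps k\le K$ along a subsequence. Apply Theorem~\ref{thm:lb-window} with $d=\lfloor\kappa k\rfloor$, where $\kappa=1/(300K)$. For large $k$ we have $d\ge\kappa k/2$. If $n/k\ge(2e/\kappa)^2$, the first bound of the theorem is at least $\frac13(n/k)^{d/2}=N^{\Omega(1)}$. If $n/k<(2e/\kappa)^2$, then $\ln N=O(k)$, and the second bound is $e^{\Omega(k)}=N^{\Omega(1)}$.
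\end{proof}

\section{CONCLUSIONS}

When all slates have size $k$, the value of adaptivity depends on the accuracy required. Below an error of order $1/(k\log k)$ it saves at most a constant factor, and well above $1/k$ it reduces $\binom nk$ queries to $\binom nk^{o(1)}$.

We have not determined the exponent of $n$ at larger errors. For constant $\eps$ it lies between $\Omega(1/\eps)$ and $2^{O(1/\eps)}\sqrt k$, and we do not know whether it must grow with $k$. Our algorithms save queries but still scan all the slates, so making their running time match their query complexity is open. Finally, our lower bounds rely on having a single slate size, and it would be useful to know how the two thresholds move when a few sizes are allowed.

\begin{thebibliography}{99}

\bibitem[Chierichetti et~al.(2018)]{ckt18}
F.~Chierichetti, R.~Kumar, and A.~Tomkins.
Discrete choice, permutations, and reconstruction. In \emph{SODA}, 2018.

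\bibitem[Chierichetti et~al.(2023)]{cgkpt23}
F.~Chierichetti, M.~Giacchini, R.~Kumar, A.~Panconesi, and A.~Tomkins.
Approximating a RUM from distributions on $k$-slates. In \emph{AISTATS}, 2023. arXiv:2305.13283.

\bibitem[Chierichetti et~al.(2024)]{cgkpt24}
F.~Chierichetti, M.~Giacchini, R.~Kumar, A.~Panconesi, and A.~Tomkins.
Tight bounds for learning RUMs from small slates. In \emph{NeurIPS}, 2024.

\bibitem[Chierichetti et~al.(2026)]{mnl26}
F.~Chierichetti, M.~Giacchini, R.~Kumar, S.~Lattanzi, A.~Panconesi, E.~Tani, and A.~Tomkins.
Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423, 2026.

\bibitem[Hardy(1949)]{hardy49}
G.~H. Hardy. \emph{Divergent Series}. Oxford University Press, 1949.

\bibitem[Jiang et~al.(2020)]{jmw20}
Z.~Jiang, K.~Munagala, and K.~Wang.
Approximately stable committee selection. In \emph{STOC}, 2020.

\bibitem[Kahn et~al.(1996)]{kls96}
J.~Kahn, N.~Linial, and A.~Samorodnitsky.
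Inclusion-exclusion: exact and approximate. \emph{Combinatorica}, 16, 1996.

\bibitem[Kleinberg et~al.(2017)]{kmu17}
J.~Kleinberg, S.~Mullainathan, and J.~Ugander.
Comparison-based choices. In \emph{EC}, 2017. arXiv:1705.05735.

\bibitem[Linial and Nisan(1990)]{ln90}
N.~Linial and N.~Nisan.
Approximate inclusion-exclusion. \emph{Combinatorica}, 10, 1990.

\bibitem[Mhaskar and Saff(1985)]{ms85}
H.~N. Mhaskar and E.~B. Saff.
Where does the sup norm of a weighted polynomial live? \emph{Constructive Approximation}, 1, 1985.

\bibitem[Szeg\H{o}(1975)]{szego75}
G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, 4th edition, 1975.

\end{thebibliography}

\end{document}
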